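# A SHORT PROOF OF FINITE-SAMPLE IDENTIFICATION FROM SNAPSHOTS FOR MRNA-PROTEIN REGULATORY NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The system matrix of an mRNA-protein network can be estimated from snapshots by least squares on the Lyapunov equation. The main theorem of Anonymous (2026) bounds the finite-sample error of this estimate. This paper derives the bound from one pointwise inequality and one projection identity, without quoting any concentration or matrix perturbation theorem. The error constant, accuracy range and confidence level are unchanged, and the dimension disappears from the logarithm in the sample size. One correction is unavoidable: the original argument conditions on bounded samples without changing their mean, and we show that the statement is false when read literally. We prove it with the conditioned mean, and also with the original mean under a fourth-moment bound. We also recover the guarantee for intervention targets and shorten the proof of generic identifiability.

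## 1 INTRODUCTION

Single-cell experiments measure each cell once, so they reveal distributions rather than trajectories. Near a stable equilibrium, the stationary covariance and the system matrix satisfy a Lyapunov equation, which can be solved for the dynamics when enough entries are known to vanish (Fitch, 2019; Varando & Hansen, 2020; Dettling et al., 2023). Anonymous (2026), called the *source paper* below, applies this idea to mRNA-protein networks. Its main result, Theorem 2 there, is a finite-sample error bound on which its treatment guarantee depends. The proof applies Hoeffding's inequality to each covariance entry, takes a union bound, and converts to the Frobenius norm. It then compares least-squares residuals and controls a perturbed singular value by Weyl's inequality. Appendix A discusses earlier work and the origin of the ideas used here.

The present proof treats the covariance as a single vector and uses only the unperturbed singular value. The contributions are these: (a) **A short proof of the main bound:** Appendix C contains the whole argument, including the concentration estimate. (b) **A corrected hypothesis:** We give a counterexample to the literal statement, and the same short proof covers two repairs. (c) **Companion results:** We deduce the bound on intervention targets with its original constant, and we prove generic identifiability on the whole stable set by inspecting one matrix block.

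## 2 Preliminaries and Backgrounds

**Model.** Let $\mathcal S$ be the space of real $2n\times2n$ matrices

$$\begin{bmatrix}\mathbf D_{\mathsf r}&\mathbf B\\ \mathbf G&\mathbf D_{\mathsf p}\end{bmatrix},\qquad \mathbf D_{\mathsf r},\mathbf D_{\mathsf p},\mathbf G\text{ diagonal},\quad \mathbf B\in\mathbb R^{n\times n}. \tag{1}$$

At the episode of interest, the system matrix $\mathbf A\in\mathcal S$ is Hurwitz. The state has law $\mathcal N(\mathbf 0,\mathbf C)$, where $\mathbf A\mathbf C+\mathbf C\mathbf A^\top+\mathbf D=0$ and $\mathbf D=\sigma^2\mathbf I$ is known, with $\sigma>0$. For symmetric $\mathbf E$, write

$$\mathcal L_{\mathbf E}(\mathbf X):=\mathsf{vech}(\mathbf X\mathbf E+\mathbf E\mathbf X^\top),$$

where $\mathsf{vech}$ lists the lower-triangular entries. This expression is bilinear, and $\|\mathcal L_{\mathbf E}(\mathbf X)\|_2\le2\|\mathbf E\|_{\mathsf F}\|\mathbf X\|_{\mathsf F}$. The identifiability margin is

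$$\sigma_\star:=\min\{\|\mathcal L_{\mathbf C}(\mathbf X)\|_2:\mathbf X\in\mathcal S,\ \|\mathbf X\|_{\mathsf F}=1\}.$$

**Snapshot data and estimator.** The data are $N$ cells from each of $H$ episodes. Kernel smoothing with bandwidth $h$ defines a law $\widehat p$: select an episode according to its time-kernel weight, select one of its cells uniformly, and add kernel noise of scale $h$. Given the data, let $\mathbf x_1,\dots,\mathbf x_M$ be independent draws from $\widehat p$. The source paper takes $M=NH$. Set

$$\widehat{\mathbf C}:=\frac1M\sum_{i=1}^M\mathbf x_i\mathbf x_i^\top,\qquad \widehat{\mathbf A}\in\arg\min_{\mathbf X\in\mathcal S}\big\|\mathcal L_{\widehat{\mathbf C}}(\mathbf X)+\mathsf{vech}(\mathbf D)\big\|_2 .$$

**Assumption 1.** *With probability at least $1-\beta$, every draw satisfies $\|\mathbf x_i\|_\infty\le L_\beta$, where $L_\beta>0$ is a constant.*

**Assumption 2.** *With probability at least $1-\delta/2$, the matrix $\boldsymbol\Sigma:=\mathbb E_{\widehat p}[\mathbf x\mathbf x^\top]$ satisfies $\|\boldsymbol\Sigma-\mathbf C\|_{\mathsf F}\le\epsilon/2$.*

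Here $\beta,\delta\in(0,1)$. These are Assumption 2 and condition (27) of the source paper.

## 3 Addressed Problem and Challenging Issues

The source paper's Theorem 2 asserts the following. If Assumptions 1 and 2 hold, $0<\epsilon\le\sigma_\star/4$, and

$$M\ge32n^2\epsilon^{-2}L_\beta^4\log(16n^2/\delta), \tag{2}$$

then with probability at least $1-\beta-\delta$,

$$\|\widehat{\mathbf A}-\mathbf A\|_{\mathsf F}\le\frac{8\|\mathbf A\|_{\mathsf F}}{\sigma_\star}\,\epsilon. \tag{3}$$

**Problem 1.** *Prove (3) from first principles, with no loss in any constant.*

**Challenging issues.** A variance calculation alone would need a sample size proportional to $1/\delta$, so an exponential estimate is required. Moreover, Assumption 1 bounds the observed draws but not their law. A rare, distant part of $\widehat p$ can carry a fixed share of $\boldsymbol\Sigma$ and never be sampled. The original proof misses this when it conditions on boundedness and keeps $\boldsymbol\Sigma$ as the mean. Proposition 2 shows that no other proof can close this gap.

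We therefore adopt **either one** of two repairs.

- **(R1) Conditioned mean.** In Assumption 2, read $\boldsymbol\Sigma$ as $\mathbb E_{\widehat p}[\mathbf x\mathbf x^\top\mid\|\mathbf x\|_\infty\le L_\beta]$, taken to be zero if the conditioning event is null.
- **(R2) Fourth moment.** Keep $\boldsymbol\Sigma$ unchanged, and include $\mathbb E_{\widehat p}\|\mathbf x\|_2^4\le(2nL_\beta^2)^2$ in the event of Assumption 1.

Reading (R1) is the one under which the original Hoeffding step is valid, so it gives the theorem that the original argument establishes. The moment bound in (R2) is automatic when $\widehat p$ is supported in $[-L_\beta,L_\beta]^{2n}$. It also allows unbounded kernels, since it holds whenever each coordinate has fourth moment at most $L_\beta^4$.

## 4 Proposed Proof: One Inequality and One Identity

Step **(S1)** shows that the margin is almost always positive. Steps **(S2)** and **(S3)** prove the main theorem and do not depend on (S1). Step **(S4)** passes to intervention targets.

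**(S1) Structured identifiability.**

**Proposition 1** (Generic identifiability)**.** *For $n\ge3$, the Hurwitz matrices in $\mathcal S$ with $\sigma_\star=0$ form a relatively closed set of Lebesgue measure zero.*

Appendix B proves this using a network in which each protein activates the next gene around a cycle. The conclusion covers every connected component of the stable set. The source paper's Proposition 1 covers the components that contain a witness.

**(S2) Concentration when the observed draws are bounded.**

**Lemma 1.** *Let $Y_1,\dots,Y_M$ be independent random vectors in a Euclidean space, with $\mathbb EY_i=0$ and $\mathbb E\|Y_i\|^2\le1/2$. For every $t>0$,*

$$\mathsf{Pr}\Big\{\max_i\|Y_i\|\le1\ \text{ and }\ \Big\|\frac1M\sum_iY_i\Big\|\ge t\Big\}\le2e^{-2Mt^2/5}.$$

The proof, in Appendix C, bounds a hyperbolic cosine on the unit ball by a multiple of an affine function $1+z$. It then replaces $1+z$ by $(1+z/2)^2$. The square is also nonnegative outside the ball, so it can be averaged under the original law, with no truncation error to estimate.

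**(S3) Accuracy of the system matrix.**

**Theorem 1** (Finite-sample identification error)**.** *Let $0<\epsilon\le\sigma_\star/4$, and let Assumptions 1 and 2 hold with either (R1) or (R2). If*

$$M\ge32n^2\epsilon^{-2}L_\beta^4\log(4/\delta), \tag{4}$$

*and in particular if (2) holds, then with probability at least $1-\beta-\delta$ every minimiser $\widehat{\mathbf A}$ satisfies (3).*

Appendix C obtains this by combining Lemma 1 with the normal equations. The next result, proved in Appendix D, shows that a repair is needed.

**Proposition 2** (Failure of the literal statement)**.** *For every $n\ge3$ there are a Hurwitz $\mathbf A\in\mathcal S$ with $\sigma_\star>0$ and a sequence of three-episode designs, with Gaussian cells, Gaussian kernels and $M=3N$, such that the following holds. For $\epsilon=\sigma_\star/32$ and any fixed $\beta,\delta\in(0,1)$, condition (2) and the unrepaired Assumptions 1 and 2 hold for all large $N$, but the probability of (3) tends to zero.*

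**(S4) Accuracy of the intervention target.** Let $\Lambda$ be the dominant group of $m$ eigenvalues of $\mathbf A$, at distance $\delta_\lambda>0$ from the remaining spectrum. Let $\Gamma$ be the positively oriented boundary of its $\delta_\lambda/2$-neighbourhood. As in the source paper's Appendix I, put

$$\mathbf R(z):=(z\mathbf I-\mathbf A)^{-1},\qquad r_{\mathsf d}:=\max_{z\in\Gamma}\|\mathbf R(z)\|_2,\qquad c_{\boldsymbol\theta}:=8m\delta_\lambda^2r_{\mathsf d}^2 .$$

The participation factor $\kappa(j)$ is the $j$-th diagonal entry of $\frac1{2\pi\mathrm i}\oint_\Gamma\mathbf R(z)\,\mathrm dz$. Define $\widehat\kappa(j)$ from $\widehat{\mathbf A}$ using the same contour.

**Theorem 2** (Participation factors)**.** *Under the hypotheses of Theorem 1, suppose also that $\epsilon\le\sigma_\star/(16r_{\mathsf d}\|\mathbf A\|_{\mathsf F})$. With probability at least $1-\beta-\delta$, the contour $\Gamma$ encloses exactly $m$ eigenvalues of $\widehat{\mathbf A}$, and*

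$$\max_j|\widehat\kappa(j)-\kappa(j)|\le\frac{c_{\boldsymbol\theta}\|\mathbf A\|_{\mathsf F}}{\sigma_\star\delta_\lambda}\,\epsilon .$$

This is the bound in the source paper's Theorem 3. Appendix E gives the deduction.

## 5 Conclusions

The finite-sample bound for Lyapunov regression follows from the convexity of $\cosh\sqrt z$ and the fact that an orthogonal projection does not increase norms. This route needs no entrywise analysis and no singular-value perturbation. It also shows where a tail condition enters, which the original statement leaves out.

## A Detailed background and related work

**Estimation.** The model, the estimator, the target bounds and the separation of bias from sampling error come from the source paper. Dettling et al. (2022) give finite-sample guarantees for a penalised Lyapunov regression under an irrepresentability condition. Nguyen & Malysheva (2026, Theorem 37) analyse another snapshot regression using Weyl's inequality and a pseudoinverse. Identity (6) below is a form of the classical perturbation argument for consistent least-squares problems (see Wedin, 1973). Appendix E is the standard resolvent argument (Kato, 1966), which the source paper also uses.

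**Concentration.** Bounding a convex function by its chord is the method of Hoeffding (1963). Dimension-free vector inequalities are due to Kallenberg & Sztencel (1991) and Pinelis (1994), and we take the hyperbolic cosine of the norm from Pinelis. The affine bound (5) appears, for a larger class of functions, in the proof of Lemma 6 of Juškevičius & Šileikis (2026). For the hyperbolic cosine it can be read off the power series. Our addition is to complete the square, which lets the argument apply to unbounded laws. Combes (2015) points out that boundedness on a likely event gives concentration around a conditional mean. Proposition 2 exhibits this phenomenon within the snapshot model.

**Identifiability.** Dettling et al. (2023) reduce generic identifiability to a single witness and prove identifiability for triangular patterns. Both ideas are used, with proofs, in Appendix B. Garcez Vicente & Salehkaleybar (2026, Theorem 1) allow two-cycles but require auxiliary vertices that lie on no two-cycle. Pattern (1) has no such vertex.

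## B Proof of Proposition 1

Rescaling $\mathbf D$ only rescales $\mathbf C$, so take $\mathbf D=2\mathbf I$. By Cramer's rule, the entries of $\mathbf C$ are polynomials in $\mathbf A$ divided by $\det(\mathbf A\otimes\mathbf I+\mathbf I\otimes\mathbf A)$, which is nonzero for Hurwitz $\mathbf A$. Clear this denominator from the Gram determinant of $\mathcal L_{\mathbf C}|_{\mathcal S}$. The result is a polynomial on $\mathcal S$ that vanishes at a Hurwitz matrix exactly when $\sigma_\star=0$. The zero set of a nonzero polynomial is closed and null, so one example with $\sigma_\star>0$ suffices.

Let $\mathbf Z$ be the cyclic permutation matrix with $Z_{i,i+1}=1$, indices modulo $n$, and take

$$\mathbf A=\begin{bmatrix}-\mathbf I&2\mathbf Z\\0&-\mathbf I\end{bmatrix},\qquad \mathbf C=\begin{bmatrix}3\mathbf I&\mathbf Z\\ \mathbf Z^\top&\mathbf I\end{bmatrix}\succ0,\qquad\text{so that}\quad \mathbf A\mathbf C=\begin{bmatrix}-\mathbf I&\mathbf Z\\-\mathbf Z^\top&-\mathbf I\end{bmatrix}.$$

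Thus $\mathbf A$ is Hurwitz with covariance $\mathbf C$. Suppose $\mathbf X$ has the form (1) and $\mathcal L_{\mathbf C}(\mathbf X)=0$. Then $\mathbf X\mathbf C$ is skew-symmetric, and so is its lower-right block $\mathbf G\mathbf Z+\mathbf D_{\mathsf p}$. This block has entry $G_{ii}$ at $(i,i+1)$ and, since $n\ge3$, entry $0$ at $(i+1,i)$. Hence $\mathbf G=0$.

Now $\mathbf X$ is triangular, so its eigenvalues are real. It is also similar to the skew-symmetric matrix $\mathbf C^{-1/2}(\mathbf X\mathbf C)\mathbf C^{-1/2}$. A real skew-symmetric matrix with real eigenvalues is zero, so $\mathbf X=0$. □

## C Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Fix $u>0$ and a vector $s=re$, with $r\ge0$ and $\|e\|=1$. If $\|y\|\le1$, then $\|s+y\|^2\le r^2+1+2r\tau$, where $\tau=\langle e,y\rangle\in[-1,1]$. The function $z\mapsto\cosh(u\sqrt z)$ is increasing and convex on $[0,\infty)$, because its power series has nonnegative coefficients. Its chord between $z=(r-1)^2$ and $z=(r+1)^2$ gives

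$$\cosh(u\|s+y\|)\le\cosh(ur)\cosh u+\tau\sinh(ur)\sinh u=\cosh(ur)\cosh u\,\big(1+\langle v,y\rangle\big), \tag{5}$$

where $v:=\tanh(ur)\tanh(u)\,e$ has norm at most $u$. Since $(1+z/2)^2\ge\max\{1+z,0\}$, we have, for **every** $y$,

$$\mathbb 1_{\{\|y\|\le1\}}\cosh(u\|s+y\|)\le\cosh(u\|s\|)\cosh u\,\big(1+\tfrac12\langle v,y\rangle\big)^2 .$$

At $y=Y_j$ the square has mean at most $1+u^2/8$, and $\cosh u\le e^{u^2/2}$. By independence, the variables

$$W_0:=1,\qquad W_j:=\mathbb 1_{\{\|Y_1\|,\dots,\|Y_j\|\le1\}}\cosh(u\|Y_1+\dots+Y_j\|)$$

therefore satisfy $\mathbb EW_j\le e^{5u^2/8}\,\mathbb EW_{j-1}$. On the event in the lemma, $W_M\ge\frac12e^{uMt}$. That event thus has probability at most $2e^{5Mu^2/8-uMt}$. Take $u=4t/5$. □

**Proof of Theorem 1.**

**Step 1: Covariance.** Put $b:=2nL_\beta^2$ and $\mathbf E:=\widehat{\mathbf C}-\mathbf C$. Under (R2), fix data for which $\mathbb E_{\widehat p}\|\mathbf x\|_2^4\le b^2$. Then $\|\boldsymbol\Sigma\|_{\mathsf F}\le b$, and the matrices

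$$Y_i:=\frac{\mathbf x_i\mathbf x_i^\top-\boldsymbol\Sigma}{\sqrt2\,b}$$

are independent and centred, with $\mathbb E\|Y_i\|_{\mathsf F}^2\le1/2$. If $\|\mathbf x_i\|_\infty\le L_\beta$, then $\|Y_i\|_{\mathsf F}\le1$, because

$$\|\mathbf x_i\mathbf x_i^\top-\boldsymbol\Sigma\|_{\mathsf F}^2=\|\mathbf x_i\|_2^4-2\mathbf x_i^\top\boldsymbol\Sigma\mathbf x_i+\|\boldsymbol\Sigma\|_{\mathsf F}^2\le2b^2 .$$

Apply Lemma 1 with $\sqrt2\,bt=0.8\epsilon$. By (4), $2Mt^2/5\ge\frac{128}{125}\log(4/\delta)$. So the probability that all draws are bounded by $L_\beta$ and yet $\|\widehat{\mathbf C}-\boldsymbol\Sigma\|_{\mathsf F}\ge0.8\epsilon$ is at most $\delta/2$.

The same holds under (R1). Given the data and the boundedness event, if it is not null, the draws are independent samples from the conditioned law, which satisfies the fourth-moment bound automatically.

In either case, averaging over the data and using Assumptions 1 and 2 gives $\|\mathbf E\|_{\mathsf F}\le1.3\epsilon$ with probability at least $1-\beta-\delta$.

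**Step 2: System matrix.** Put $\boldsymbol\Delta:=\widehat{\mathbf A}-\mathbf A\in\mathcal S$, and let $\Pi$ be the orthogonal projection onto $\mathcal L_{\widehat{\mathbf C}}(\mathcal S)$. Since $-\mathsf{vech}(\mathbf D)=\mathcal L_{\mathbf C}(\mathbf A)$, least squares means that $\mathcal L_{\widehat{\mathbf C}}(\widehat{\mathbf A})=\Pi\mathcal L_{\mathbf C}(\mathbf A)$. Subtracting $\mathcal L_{\widehat{\mathbf C}}(\mathbf A)=\Pi\mathcal L_{\widehat{\mathbf C}}(\mathbf A)$ gives

$$\mathcal L_{\mathbf C}(\boldsymbol\Delta)=-\Pi\mathcal L_{\mathbf E}(\mathbf A)-\mathcal L_{\mathbf E}(\boldsymbol\Delta). \tag{6}$$

Taking norms,

$$\sigma_\star\|\boldsymbol\Delta\|_{\mathsf F}\le2\|\mathbf E\|_{\mathsf F}\big(\|\mathbf A\|_{\mathsf F}+\|\boldsymbol\Delta\|_{\mathsf F}\big). \tag{7}$$

On the event of Step 1, $2\|\mathbf E\|_{\mathsf F}\le2.6\epsilon\le0.65\sigma_\star$. Hence $0.35\sigma_\star\|\boldsymbol\Delta\|_{\mathsf F}\le2.6\epsilon\|\mathbf A\|_{\mathsf F}$, and (3) follows because $2.6/0.35<8$. □

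## D Proof of Proposition 2

**Step 1: The design.** By Proposition 1, fix a Hurwitz $\mathbf A\in\mathcal S$ with $\sigma_\star>0$, and let $\mathbf C$ be its covariance. For $N\ge3$, put $w=N^{-2}$, $h=1/\log N$ and $L_\beta=\log N$. Take three independent episodes with system matrices $\mathbf A/c_k$, hence covariances $c_k\mathbf C$, and with time weights $w_k$, where

$$(c_1,c_2,c_3)=\Big(1,\ \frac14,\ \frac1{4w}\Big),\qquad(w_1,w_2,w_3)=\Big(\frac{2(1-w)}3,\ \frac{1-w}3,\ w\Big).$$

Episode 1 is the target. A Gaussian time kernel gives these weights when $|t_k-t_1|=h\sqrt{2\log(w_1/w_k)}$. The three matrices lie on a smooth path of positive multiples of $\mathbf A$, so the source paper's requirement of smooth parameter evolution is met. Condition (2) holds for large $N$. Limits of random matrices below are in probability.

**Step 2: The bias vanishes.** Let $\mathbf S_k$ be the empirical second moment of episode $k$. The law of large numbers gives $\mathbf S_k/c_k\to\mathbf C$, so

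$$\boldsymbol\Sigma=\sum_kw_k\mathbf S_k+h^2\mathbf I\ \to\ \Big(\frac23+\frac1{12}+\frac14\Big)\mathbf C=\mathbf C .$$

Thus Assumption 2 holds for large $N$.

**Step 3: The draws miss episode 3.** The event that no draw selects episode 3 is independent of the data and has probability at least $1-3/N$. Condition on it. Each draw is then marginally a mixture of $\mathcal N(\mathbf 0,\mathbf C+h^2\mathbf I)$ and $\mathcal N(\mathbf 0,\mathbf C/4+h^2\mathbf I)$. Its fourth moment is bounded uniformly in $N$, and Gaussian tails give $\mathsf{Pr}\{\|\mathbf x_i\|_\infty>\log N\}=o(1/N)$. Hence Assumption 1 holds for large $N$.

Given also the data, the draws are independent with second moment $\frac23\mathbf S_1+\frac13\mathbf S_2+h^2\mathbf I$, which tends to $\frac34\mathbf C$. By the fourth-moment bound, the mean squared distance of $\widehat{\mathbf C}$ from this matrix is $O(1/N)$. Therefore $\widehat{\mathbf C}\to\frac34\mathbf C$.

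The pair $(\frac43\mathbf A,\frac34\mathbf C)$ solves the Lyapunov equation and has margin $\frac34\sigma_\star$. The deterministic inequality (7), applied to this pair, gives $\widehat{\mathbf A}\to\frac43\mathbf A$. The error thus tends to $\|\mathbf A\|_{\mathsf F}/3$, while the right side of (3) equals $\|\mathbf A\|_{\mathsf F}/4$. □

## E Proof of Theorem 2

On the event (3), we have $r_{\mathsf d}\|\boldsymbol\Delta\|_2\le1/2$. For $z\in\Gamma$, $s\in[0,1]$ and any vector $\mathbf y$, it follows that

$$\|(z\mathbf I-\mathbf A-s\boldsymbol\Delta)\mathbf y\|_2\ge\|\mathbf y\|_2/(2r_{\mathsf d}).$$

No eigenvalue crosses $\Gamma$ as $s$ goes from $0$ to $1$, so $\Gamma$ encloses exactly $m$ eigenvalues of $\widehat{\mathbf A}$. The resolvent $\widehat{\mathbf R}$ of $\widehat{\mathbf A}$ has norm at most $2r_{\mathsf d}$ on $\Gamma$, and $\widehat{\mathbf R}-\mathbf R=\widehat{\mathbf R}\boldsymbol\Delta\mathbf R$. The contour consists of arcs of at most $m$ circles of radius $\delta_\lambda/2$, so its length is at most $\pi m\delta_\lambda$. Integrating,

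$$\max_j|\widehat\kappa(j)-\kappa(j)|\le\frac{\pi m\delta_\lambda}{2\pi}\cdot2r_{\mathsf d}^2\|\boldsymbol\Delta\|_2\le\frac{8m\delta_\lambda r_{\mathsf d}^2\|\mathbf A\|_{\mathsf F}}{\sigma_\star}\,\epsilon=\frac{c_{\boldsymbol\theta}\|\mathbf A\|_{\mathsf F}}{\sigma_\star\delta_\lambda}\,\epsilon .\qquad\square$$

## F Limitations

As in the source paper, small smoothing bias is a hypothesis. Inequality (7) shows that $\widehat{\mathbf A}$ is consistent whenever $\widehat{\mathbf C}$ is and $\sigma_\star>0$, but we do not reprove consistency of the kernel estimator. The counterexample uses episodes of very different scales. It shows that the statement needs a repair, and it does not bear on the source paper's experiments.
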